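# ON THE BANDWIDTHS FOR WHICH RECURSIVE KERNEL DISCRIMINANT FUNCTIONS CAN BE ASYMPTOTICALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Watanabe [12] classifies patterns in $R^N$ by the sign of a recursive kernel estimate with gains $a_n$ and bandwidths $h_n$. For continuous densities he shows that the probability of misclassification tends to the Bayes risk in the mean if $a_nh_n^{-N}\to0$, and almost surely if $\sum a_n^2h_n^{-N}<\infty$. We determine how far these conditions can be relaxed within his class of bounded, integrable, non-negative kernels. Throughout, the bandwidths are non-increasing, $1/a_n$ has bounded non-negative increments, and both categories have densities.

Our main result (Theorem 3.3) is that some kernel makes the rule asymptotically optimal for all densities if and only if **$a_nh_n^{-N}$ tends either to $0$ or to $\infty$** and an explicit series condition holds. The kernel may depend on the two sequences, but not on the densities. In particular:

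* If $a_n=n^{-\alpha}$ with $0<\alpha<1$, the series condition always holds, so the bandwidths may decrease arbitrarily fast.
* If $a_n=1/n$, which gives the rule of Wolverton and Wagner [13], the condition is $\sum_n h_{n+M}/h_n=\infty$ for every $M$. Thus $h_n=e^{-n}$ can be used, while $h_n=(n!)^{-\varepsilon}$ fails with every kernel.
* If $a_n=n^{-\alpha}$ and $h_n=n^{-t}$, where $0<\alpha\le1$ and $t>0$, one fixed kernel gives almost sure convergence for all $t\ne\alpha/N$. No kernel works for $t=\alpha/N$. The almost sure result of [12] requires $t<(2\alpha-1)/N$.

Devroye and Wagner [6] proved consistency of recursive rules without continuity of the densities. Greblicki and Pawlak [8] gave necessary and sufficient conditions for a differently weighted recursive rule. Mokkadem, Pelletier and Slaoui [11] studied general gains in the range $a_nh_n^{-N}\to0$. For the ordinary kernel density estimate, $nh_n^N\to\infty$ is necessary for $L^1$ consistency [2].

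The closest precedent for the range $a_nh_n^{-N}\to\infty$ is the Hilbert kernel estimate of Devroye, Györfi and Krzyżak [4]; see also [1], [5], [10]. It uses the unbounded, non-integrable kernel $\|y\|^{-N}$ and has no bandwidth. We take from it the idea of spreading the weight over many scales of distance. Our norming by truncated means comes from the classical weak law [7, § VII.7], and the use of bounded differences for $L^1$ errors follows [3]. An integrable kernel has only finite mass to spend on all scales and all instants, and the two conditions above express this constraint. To our knowledge the characterization is new.

Section 2 identifies the series condition, and Section 3 proves the characterization. Section 4 treats rates when $a_nh_n^{-N}\to\infty$.

## § 2. Formulation and Preliminaries.

A *problem* consists of prior probabilities $q_A,q_B$ and densities $f(\cdot|A),f(\cdot|B)$ on $R^N$. Put $f_+=q_Af(\cdot|A)$, $f_-=q_Bf(\cdot|B)$ and $D=f_+-f_-$. The training pairs $(X_n,Y_n)$ are independent and identically distributed, with $Y_n=1$ for $A$ and $Y_n=-1$ for $B$.

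A discriminant function $g$ decides $A$ where $g\ge0$ and $B$ elsewhere. Its probability of misclassification exceeds the Bayes risk by $R(g)$, the integral of $|D|$ over the set where $g$ and $D$ decide differently. On that set

$$|D|\le|\lambda g-D|\qquad\text{for every }\lambda>0.\tag{2.1}$$

As in [12], $\{D_n\}$ is AO(I) if $ER(D_n)\to0$, and AO(II) if $R(D_n)\to0$ a.s. Since $R\le1$, AO(II) implies AO(I). The sequence is AO-I($\{\alpha_n\}$) if $ER(D_n)=O(\alpha_n)$, and AO-II($\{\alpha_n\}$) if $\sup_nR(D_n)/\alpha_n<\infty$ a.s.

A *kernel* is a bounded Borel probability density $K$ with $\|y\|K(y)\to0$ at infinity. These are conditions (K1)–(K4) of [12]. The algorithm is

$$D_0=0,\qquad D_n(x)=(1-a_n)D_{n-1}(x)+a_nY_nh_n^{-N}K\big((x-X_n)/h_n\big).$$

A positive factor in $K$ changes no decision, so the kernels which we construct are left unnormalized. We always assume

(A) $0<a_n\le1$, $a_2<1$, $a_n\to0$, and $0\le a_{n+1}^{-1}-a_n^{-1}\le L$ for some $L>0$;

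(H) $1\ge h_1\ge h_2\ge\cdots>0$ and $h_n\to0$.

Condition (A) implies $\sum a_n=\infty$. We write $|S|$ for Lebesgue measure, $\omega$ for the volume of the unit ball, and $c,C$ for positive constants which may change. Put

$$s_n=h_n^N,\quad Q_n=\prod_{j=2}^n(1-a_j)^{-1},\quad p_n=a_nQ_n,\quad V_n(u)=p_ns_n^{-1}K(u/h_n).$$

Then $Q_n\to\infty$, $Q_n-Q_{n-1}=p_n$ for $n\ge2$, and $a_1Q_n\le\sum_{i\le n}p_i\le Q_n$. Moreover

$$Q_nD_n(x)=\sum_{i\le n}Y_iV_i(x-X_i).\tag{2.2}$$

For $M>0$ let $m(n,M)$ be the largest $m\le n$ with $p_m+\cdots+p_n\ge M$. It exists for all large $n$. Our series condition, summed over these $n$, is

$$\sum_n\big(h_n/h_{m(n,M)}\big)^N=\infty\qquad\text{for every }M>0.\tag{S}$$

It holds if $a_n/s_n\to0$, because then $\sum s_n=\infty$. It also holds if $\{p_n\}$ is unbounded, because then infinitely many terms equal $1$.

DEFINITION. A *profile* is an integrable function $\ell:[0,\infty)\to(0,\infty)$ such that $\log\ell$ is Lipschitz with constant $1/2$, and $\ell(v+w)/\ell(v)\to1$ as $v\to\infty$, uniformly for bounded $w$. Its kernel is

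$$K_\ell(y)=\ell(0)\quad(\|y\|\le1),\qquad K_\ell(y)=\|y\|^{-N}\ell(N\log\|y\|)\quad(\|y\|>1).$$

A profile is bounded and tends to $0$. Hence $K_\ell$ is a multiple of a continuous, radially non-increasing kernel. For $K=K_\ell$ put

$$v_n=\log(1/s_n),\qquad c_n=p_n\ell(v_n),\qquad \sigma_n=c_1+\cdots+c_n.$$

In the coordinate $w$ given by $\|u\|^N=e^{-w}$, Lebesgue measure is $\omega e^{-w}dw$, and

$$V_i(u)=p_i\ell(v_i-w)e^w\quad(w\le v_i),\qquad V_i(u)=\ell(0)p_i/s_i\quad(w\ge v_i).\tag{2.3}$$

Consequently

$$c_i\le V_i(u)\le c_i\|u\|^{-3N/2}\quad(\|u\|\le1),\qquad V_i(u)\le c_i\quad(\|u\|\ge1).\tag{2.4}$$

For $b>0$, the set $\{V_i>b\}$ is either empty or a ball $\{w>w_i\}$ with $w_i<v_i$. In the latter case

$$b=p_i\ell(v_i-w_i)e^{w_i},\qquad |\{V_i>b\}|=\omega p_i\ell(v_i-w_i)/b.\tag{2.5}$$

LEMMA 2.1. *Let $m_k>0$, $\sum m_k<\infty$ and $z_k\ge0$. There are $\eta_k>0$ such that $\ell(v)=\sum_km_ke^{-\eta_k|v-z_k|}$ is a profile.*

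PROOF. Let $r_k=\sum_{j\ge k}m_j$ and $\eta_k=\frac12(r_k/r_1)^{1/2}$. Then $\sum m_k/\eta_k<\infty$, so $\ell$ is integrable. The numbers $\eta_k\le1/2$ decrease strictly to $0$. The logarithm of the sum of the terms from the $k$-th onward is Lipschitz with constant $\eta_k$. The earlier terms are negligible compared with the $k$-th as $v\to\infty$. These facts give the other two properties. ∎

The next lemma relates (S) to the quantity

$$I(K)=\sum_{i=1}^\infty\int_{\|u\|\le1}\min\{V_i(u),1\}\,du.$$

LEMMA 2.2. (i) *If (S) fails, then $I(K)<\infty$ for every kernel.*

(ii) *If (S) holds, there is a profile $\ell$ such that*

$$I(K_\ell)=\infty\qquad\text{and}\qquad c_n\le C(1+a_n\sigma_n)\ \text{ for all }n.\tag{2.6}$$

PROOF. Let $n(z)$ be the least $n$ with $h_n\|z\|\le1$. A change of variables gives

$$I(K)=\int\Gamma(z,K(z))\,dz,\qquad \Gamma(z,\kappa)=\sum_{i\ge n(z)}\min\{s_i,p_i\kappa\}.$$

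For fixed $M$ let $\nu(n)$ be the least $k\ge n$ with $p_n+\cdots+p_k\ge M$, and put $H_M(z)=\sum_{i\ge\nu(n(z))}s_i$. The inequality $\nu(n(z))\le i$ means that $m(i,M)$ exists and $\|z\|\le1/h_{m(i,M)}$. Therefore

$$\int H_M(z)\,dz=\omega\sum_is_i/s_{m(i,M)}.\tag{2.7}$$

We also have $\Gamma(z,\kappa)\le M\kappa+H_M(z)$, which is the usual growth condition for a superposition operator on $L^1$. This proves (i). For (ii) there are two cases.

*Case 1: $\{p_n\}$ is unbounded.* Choose $i_1<i_2<\cdots$ with $p_{i_k}=\max_{i\le i_k}p_i$ and $p_{i_{k+1}}\ge2p_{i_k}$. Apply Lemma 2.1 with $m_k=1/p_{i_k}$ and $z_k=v_{i_k}$, and call the $k$-th term $\ell_k$. Since $c_{i_k}\ge1$, (2.4) gives $I(K_\ell)=\infty$.

Fix $n$. The indices $k$ with $p_n\le2p_{i_k}$ contribute at most $4$ to $c_n=\sum_kp_n\ell_k(v_n)$. For any other $k$ we have $n>i_k$, and $Q_n>2Q_{i_k}$ because the gains do not increase. Also $\ell_k(v_i)$ does not increase for $i\ge i_k$. Hence

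$$\sum_{i_k<i\le n}p_i\ell_k(v_i)\ge\frac{Q_n\ell_k(v_n)}2=\frac{p_n\ell_k(v_n)}{2a_n}.$$

Summing over these $k$ gives $c_n\le4+2a_n\sigma_n$.

*Case 2: $\{p_n\}$ is bounded.* Now $c_n$ is bounded for every profile, so only $I(K_\ell)=\infty$ is needed. Let $M>\sup p_n$, and put

$$\kappa_n=s_{\nu(n)}\Big/\max_{n\le i\le\nu(n)}p_i.$$

Then

$$\Gamma(z,\kappa)\ge M\kappa\qquad\text{for }0\le\kappa\le\kappa_{n(z)}.\tag{2.8}$$

We claim that $\int\kappa_{n(z)}dz=\infty$. Suppose not. On the shell $1/(2s_n)<\|z\|^N\le1/s_n$ we have $\kappa_{n(z)}\ge s_{\nu(n)}/M$. Integration over this shell shows that $s_{\nu(n)}/s_n\to0$.

By (A), $|\log(p_{i+1}/p_i)|\le Ca_i$, while $\sum_{n\le i<\nu(n)}a_i\le M/Q_n\to0$. Thus, for large $n$, we have $1/2\le p_i/p_n\le2$ whenever $n\le i\le\nu(n)$. It follows that $0<\nu(n)-n\le2M/p_n$ and

$$\sum_{n\le i<\nu(n)}s_i\le\frac{2Ms_n}{p_n},\qquad \frac{s_{\nu(n)}}{p_{\nu(n)}}\le\frac{s_n}{2p_n}.$$

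Iterating $\nu$ gives $\sum_{i\ge n}s_i\le4Ms_n/p_n$ for large $n$. Applied at $\nu(n)$, this gives $\sum_{i\ge\nu(n)}s_i\le16M\kappa_n$. So $H_M$ is integrable, contrary to (S) and (2.7). The claim follows.

For each large $k$ take $M=4^k$. Since $\kappa_{n(z)}$ is locally bounded, the claim provides a function $0\le G_k(z)\le\kappa_{n(z)}$ which vanishes on the unit ball and has integral $2^{-k}$. The sum $G=\sum G_k$ is integrable. By (2.8), $\int\Gamma(z,G(z))dz\ge2^k$ for all large $k$, so this integral is infinite.

It remains to replace $G$ by some $K_\ell$. Let $S_0$ be the unit ball and $S_j=\{e^{j-1}<\|z\|^N\le e^j\}$ for $j\ge1$. Let $g_j$ be the average of $G$ on $S_j$. Apply Lemma 2.1 with $z_j=j-1$ and the summable sequence $m_j=e^{j-1}g_j+2^{-j}$. Then $K_\ell\ge g_j$ on $S_{j-1}$.

The function $\Gamma$ is concave and non-decreasing in $\kappa$, and non-increasing in $\|z\|$. Jensen's inequality and $|S_j|\le e|S_{j-1}|$ give

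$$\int_{S_j}\Gamma(z,G(z))\,dz\le e\int_{S_{j-1}}\Gamma(z,K_\ell(z))\,dz.$$

Summing over $j$ yields $I(K_\ell)=\infty$. ∎

We shall also use McDiarmid's inequality [9].

LEMMA 2.3. *If a function $Z$ of independent variables changes by at most $d_i$ when its $i$-th argument is changed, then $P[Z>EZ+\varepsilon]\le\exp(-2\varepsilon^2/\sum d_i^2)$.*

## § 3. Convergences.

Let $K=K_\ell$ satisfy (2.6), and put

$$\mu_n(b)=\sum_{i\le n}\int_{\|u\|\le1}\min\{V_i(u),b\}\,du,\qquad \tau_n(b)=\sum_{i\le n}|\{V_i>b\}|.$$

Consider $n$ so large that $\mu_n(1)\ge1$, and let $b_n$ be the largest $b$ with $\mu_n(b)\ge b$. Then $\mu_n(b_n)=b_n$, the sequence $b_n$ does not decrease, and $b_n\ge\mu_n(1)\to\infty$. Define

$$\phi_{ni}(u)=\min\{V_i(u)/b_n,1\}\,1_{\{\|u\|\le1\}},\qquad e_n=\max_{i\le n}\int\phi_{ni}.$$

Thus $\Phi_n=\sum_{i\le n}\phi_{ni}$ is a probability density.

LEMMA 3.1. *Suppose that (2.6) holds and that $a_n/s_n$ tends to $0$ or to $\infty$. Then*

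(i) $\sigma_n/b_n\to0$;

(ii) $\tau_n(\varepsilon b_n)\to0$ *for every $0<\varepsilon\le1$;*

(iii) $e_n\to0$ *and* $b_{n+1}/b_n\to1$;

(iv) $e_n\log\log b_n\to0$, *if $a_n=O(n^{-\gamma})$ for some $\gamma>0$.*

PROOF. (i) We may assume $\sigma_n\to\infty$. By (2.6), $\max_{i\le n}c_i=o(\sigma_n)$. Fix $J\ge4/\omega$ and put $b=\omega J\sigma_n/4$. For all large $i$, (2.3) gives $V_i\ge c_ie^w/2$ on $0\le w\le J$. For large $n$ we have $c_ie^J\le b$ for all $i\le n$. Hence

$$\mu_n(b)\ge\omega J(\sigma_n-O(1))/2\ge b.$$

So $b_n\ge\omega J\sigma_n/4$ eventually, and $J$ is arbitrary.

(ii) First let $a_n/s_n\to0$. Then $\max_{i\le n}\sup V_i=o(Q_n)$. Put $\delta=\omega\ell(0)a_1$. Integrating each $V_i$ over $\|u\|\le h_i$ gives $\mu_n(\delta Q_n)\ge\delta Q_n$ for large $n$. Thus $b_n\ge\delta Q_n$, and $\tau_n(\varepsilon b_n)=0$ eventually.

Now let $a_n/s_n\to\infty$, and put $b=\varepsilon b_n$. Given $J>0$, choose $J'$ such that $\ell(v+w)\ge\ell(v)/2$ for $v\ge J'$ and $0\le w\le J$. Consider the indices $i\le n$ for which $\{V_i>b\}$ is not empty. By (i) and (2.4), all of them have $w_i\ge J$ when $n$ is large.

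If $v_i-w_i\ge J'$, then (2.3) and (2.5) give

$$\int_{\|u\|\le1}\min\{V_i,b_n\}\ge\omega\int_{w_i-J}^{w_i}p_i\ell(v_i-w)\,dw\ge\frac{Jb}2\,|\{V_i>b\}|.$$

These indices contribute at most $2/(J\varepsilon)$ to $\tau_n(b)$.

If any indices remain, let $k$ be the largest. By (2.5) they contribute at most $CQ_k/b$. Since $v_k-w_k<J'$, (2.5) also gives $b\ge\ell(0)e^{-3J'/2}p_k/s_k$, that is,

$$Q_k/b\le \ell(0)^{-1}e^{3J'/2}s_k/a_k.$$

The right side is small for large $k$. For bounded $k$ the left side tends to $0$, because $b\to\infty$. Thus $\limsup\tau_n(\varepsilon b_n)\le2/(J\varepsilon)$, which proves (ii).

(iii) By (2.4),

$$\int\phi_{ni}\le\omega\int_0^1\min\{(c_i/b_n)y^{-3/2},1\}\,dy\le3\omega(c_i/b_n)^{2/3}.\tag{3.1}$$

So $e_n\to0$ by (i). The second assertion follows from (ii) and

$$b_{n+1}=\mu_{n+1}(b_{n+1})\le b_n+b_{n+1}\tau_n(b_n)+b_{n+1}e_{n+1}.$$

(iv) Let $i\le n$. If $\sigma_i\le b_n^{1/2}$, then $c_i\le Cb_n^{1/2}$. Otherwise $i\ge c\log b_n$, since $\sigma_i\le CQ_i\le e^{Ci}$. In that case (2.6) and (i) give $c_i/b_n\le C(\log b_n)^{-\gamma}$. Now apply (3.1). ∎

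THEOREM 3.1. *Let $K=K_\ell$ satisfy (2.6), and let $a_nh_n^{-N}$ tend to $0$ or to $\infty$. Then $\{D_n\}$ is AO(I) for every problem. If $a_n=O(n^{-\gamma})$ for some $\gamma>0$, it is also AO(II) for every problem.*

PROOF. Fix a ball $S$, and put

$$F_n^\pm(x)=\sum_{i\le n}1_{\{Y_i=\pm1\}}\phi_{ni}(x-X_i),\qquad Z_n^\pm=\int_S|F_n^\pm-f_\pm|.$$

The set $W_n=\bigcup_{i\le n}\{x:V_i(x-X_i)>b_n\}$ has measure at most $\tau_n(b_n)$. Outside it, (2.2) and (2.4) give

$$|Q_nD_n/b_n-(F_n^+-F_n^-)|\le\sigma_n/b_n.$$

By (2.1),

$$R(D_n)\le Z_n^++Z_n^-+|S|\frac{\sigma_n}{b_n}+\int_{W_n}|D|+\int_{R^N\setminus S}|D|.$$

The third and fourth terms tend to $0$ uniformly over the training sequence, and the last is small for large $S$. It is therefore enough to treat $Z_n^\pm$.

By (2.4) and Lemma 3.1(i), the mass of $\Phi_n$ outside any neighborhood of $0$ tends to $0$. Hence $EF_n^\pm=\Phi_n*f_\pm\to f_\pm$ in $L^1$. By independence, for every $0<\varepsilon\le1$,

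$$E\int(F_n^\pm-EF_n^\pm)^2\le\sum_{i\le n}\int\phi_{ni}^2\le\varepsilon+\tau_n(\varepsilon b_n).$$

Lemma 3.1(ii) and Schwarz's inequality now give $EZ_n^\pm\to0$. This proves AO(I).

Changing the $i$-th observation changes $Z_n^\pm$ by at most $2\int\phi_{ni}$. Thus Lemma 2.3 gives

$$P[Z_n^\pm>EZ_n^\pm+\varepsilon]\le\exp(-\varepsilon^2/(2e_n)).$$

Fix $\lambda>1$, and let $n_k$ be the first $n$ with $b_n\ge\lambda^k$. By Lemma 3.1(iii) and (iv), $b_{n_k}/\lambda^k\to1$ and $e_{n_k}\log k\to0$. The Borel–Cantelli lemma gives $Z_{n_k}^\pm\to0$ a.s.

Since $b_nF_n^\pm$ does not decrease with $n$,

$$\frac{b_{n_k}}{b_{n_{k+1}}}F_{n_k}^\pm\le F_n^\pm\le\frac{b_{n_{k+1}}}{b_{n_k}}F_{n_{k+1}}^\pm\qquad(n_k\le n\le n_{k+1}).$$

Hence $\limsup Z_n^\pm\le2(\lambda-1)$ a.s. Letting $\lambda\downarrow1$ along a sequence proves AO(II). ∎

All our negative results use one *test problem*. Let $f$ be an infinitely differentiable, radially non-increasing density which vanishes for $\|x\|\ge1/2$ and equals a constant $f_0$ for $\|x\|\le1/4$. Take $f(\cdot|A)=f(\cdot|B)=f$ and $q_A=1/3$. The labels are then independent of the patterns, and

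$$ER(D_n)=\frac13\int f(x)P[D_n(x)\ge0]\,dx.\tag{3.2}$$

THEOREM 3.2. *If some kernel makes $\{D_n\}$ AO(I) for the test problem, then (S) holds and $a_nh_n^{-N}$ tends to $0$ or to $\infty$.*

PROOF. Suppose that (S) fails. Fix $\|x\|\le1/2$ and put $\xi_i=V_i(x-X_i)$. By Lemma 2.2(i),

$$\sum_iE\min\{\xi_i,1\}\le f_0I(K)<\infty.$$

So $\sum\xi_i<\infty$ a.s. Given the patterns, choose $k$ with $\sum_{i\le k}\xi_i\ge\sum_{i>k}\xi_i$. With conditional probability $3^{-k}$ the first $k$ labels equal $1$, and then $D_n(x)\ge0$ for all $n$. By (3.2), $\inf_nER(D_n)>0$.

Next suppose that $\lambda_n=s_n/a_n$ tends neither to $0$ nor to $\infty$. There are constants $0<u<u'<\infty$ and $0<\theta\le1/4$, and arbitrarily late intervals $T$ of integers, such that

$$u\le\lambda_i\le u'\quad(i\in T),\qquad \theta\le\sum_{i\in T}a_i\le2\theta.\tag{3.3}$$

This is clear if $\lambda_n$ converges. Otherwise choose $\liminf\lambda_n<u<u'<\limsup\lambda_n$. By (A) and (H), $\log(\lambda_{i+1}/\lambda_i)\le La_i$. During a late passage from below $u$ to above $u'$, the gains at the intermediate indices therefore sum to at least $L^{-1}\log(u'/u)-o(1)$. Subintervals of these passages satisfy (3.3) for a small fixed $\theta$.

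Let $n=\max T$ and $\|x\|\le1/8$. Choose $\varepsilon>0$ and a bounded set $G$ of positive measure on which $K\ge\varepsilon$. For $i\in T$ consider the independent events

$$H_i=\{Y_i=1,\ (x-X_i)/h_i\in G\}.$$

For late $T$ we have $P[H_i]=f_0|G|s_i/3$. These probabilities are uniformly small, and by (3.3) their sum lies between two positive constants. By the Poisson limit theorem, for each fixed $J$ the probability that at least $J$ of the events occur is bounded away from $0$ for late $T$.

For $i\in T$ we have $p_i/Q_n=a_i\prod_{i<j\le n}(1-a_j)\ge a_i/2$. Each event which occurs thus contributes at least $\varepsilon/(2u')$ to $D_n(x)$.

The terms of $D_n(x)$ with $Y_i=-1$ have total absolute value of mean at most $f_0$. Given the indicators of all the $H_i$, this mean is at most $2f_0$, since $P[H_i]\le1/2$. So that total is at most $4f_0$ with conditional probability at least $1/2$.

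Taking $J\ge8f_0u'/\varepsilon$, we obtain $P[D_n(x)\ge0]\ge c$ for all $\|x\|\le1/8$ along an infinite sequence of $n$. By (3.2), AO(I) fails. ∎

Call the pair $(\{a_n\},\{h_n\})$ *feasible* if there is a kernel for which $\{D_n\}$ is AO(I) for every problem. Lemma 2.2(ii) and Theorems 3.1 and 3.2 give our main result.

THEOREM 3.3. *Under (A) and (H), the pair is feasible if and only if (S) holds and $a_nh_n^{-N}$ tends to $0$ or to $\infty$. The kernel can then be chosen continuous, positive and radially non-increasing. If also $a_n=O(n^{-\gamma})$ for some $\gamma>0$, the same kernel gives AO(II) for every problem.*

The test problem is smooth, so the criterion is unchanged if only continuous densities are considered, as in [12].

COROLLARY 3.3.1. *Assume (H).*

(i) *For $a_n=n^{-\alpha}$, $0<\alpha<1$, the pair is feasible if and only if $n^\alpha h_n^N$ tends to $\infty$ or to $0$.*

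(ii) *For $a_n=1/n$, the pair is feasible if and only if either $nh_n^N\to\infty$, or*

$$nh_n^N\to0\quad\text{and}\quad\sum_n\frac{h_{n+M}}{h_n}=\infty\ \text{ for every positive integer }M.$$

PROOF. In (i), $p_n\to\infty$, so (S) holds. In (ii), $p_n=1$, so (S) says that $\sum_n(h_{n+M}/h_n)^N=\infty$ for every $M$. The exponent $N$ may be dropped, since the ratios are at most $1$ and

$$\frac{h_{n+NM}}{h_n}\le\sum_{r=0}^{N-1}\Big(\frac{h_{n+(r+1)M}}{h_{n+rM}}\Big)^N.\qquad∎$$

Let $K_*$ be the kernel of the profile $\ell(v)=(4+v)^{-2}$, that is,

$$K_*(y)=\max\{1,\|y\|\}^{-N}\big(4+N\log^+\|y\|\big)^{-2}.$$

COROLLARY 3.3.2. *Let $a_n=n^{-\alpha}$ and $h_n=n^{-t}$, with $0<\alpha\le1$ and $t>0$. If $t\ne\alpha/N$, then $K_*$ gives AO(I) and AO(II) for every problem. If $t=\alpha/N$, no kernel gives either property for the test problem.*

PROOF. Since $\ell$ decreases, $\sigma_n\ge a_1Q_n\ell(v_n)$, and so $c_n\le Ca_n\sigma_n$. Also $\inf p_n>0$, so $c_n\ge c/\log^2(n+1)$, and (2.4) gives $I(K_*)=\infty$. Apply Theorems 3.1 and 3.2. ∎

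## § 4. Rates of Convergences.

In this section $a_nh_n^{-N}\to\infty$. We do not impose the moment condition $\int\|y\|K(y)dy<\infty$ which [12] uses for rates. For gains $1/n$ and power bandwidths we first show that the best order is logarithmic. Logarithmic rates for the Hilbert kernel were obtained in [10].

THEOREM 4.1. *Let $a_n=1/n$ and $h_n=n^{-t}$ with $t>1/N$.*

(i) *For the test problem and every kernel, $\sum_kER(D_{2^k})=\infty$. In particular, AO-I$(\{(\log(n+1))^{-1-\varepsilon}\})$ fails for every $\varepsilon>0$.*

(ii) *If both densities are Lipschitz and have bounded supports, then $K_*$ gives AO-I$(\{1/\log(n+1)\})$.*

PROOF. Here $p_i=1$ and $s_i=i^{-\theta}$, where $\theta=Nt>1$.

(i) Fix $\|x\|\le1/4$. By (3.2) it suffices to show that $\sum_kP[D_{2^k}(x)\ge0]=\infty$. Put $\xi_i=V_i(x-X_i)$ and

$$\psi_n(b)=\sum_{i\le n}E\min\{\xi_i,b\}=\sum_{i\le n}\int\min\{K(z),bs_i\}f(x-h_iz)\,dz.$$

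If $\sum_iP[\xi_i>0]\le1/4$, then $P[D_n(x)=0]\ge3/4$ for all $n$, and we are done. Otherwise, for large $n$, there is $\beta_n>0$ with $\psi_n(\beta_n)=\beta_n/4$.

For each $\delta>0$, $ns_i\to0$ uniformly over $i\ge\delta n$. Dominated convergence gives $\psi_n(\varepsilon n)=o(n)$ for every $\varepsilon>0$. Since $\psi_n(b)/b$ does not increase, $\beta_n/n\to0$.

Put $\pi_n=\sum_{i\le n}P[\xi_i>\beta_n]$. The events

$$\Big\{\xi_i>\beta_n,\ Y_i=1,\ \sum_{j\le n,\,j\ne i}\xi_j<\beta_n\Big\},\qquad i\le n,$$

are disjoint and imply $D_n(x)>0$. By Markov's inequality for the truncated variables, the last condition has probability at least $1-\psi_n(\beta_n)/\beta_n=3/4$. Hence $P[D_n(x)\ge0]\ge\pi_n/4$.

The non-empty sets $\{f\ge y\}$, $y>0$, are balls containing $x$. So $f(x-hz)$ is non-increasing in $h>0$. Comparing the indices $2i-1$ and $2i$ with $i$, we obtain

$$\beta_n/2=2\psi_n(\beta_n)\le\psi_{2n}(2^\theta\beta_n)\le\beta_{2n}/4+2^\theta\beta_n\pi_{2n}.$$

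Thus $\beta_{2n}/(2\beta_n)\ge1-2^{\theta+1}\pi_{2n}$. If $\sum_k\pi_{2^k}$ were finite, $\beta_{2^k}/2^k$ would stay away from $0$. This contradiction proves (i).

(ii) Let $n$ be large and $\Lambda=\log n$. Then $\sigma_n$ is of exact order $n/\Lambda^2$. We need three estimates:

$$\tau_n(b)\le C\sigma_n/b\quad(0<b\le n),\tag{4.1}$$

$$\mu_n(b)\ge c\,\sigma_n\Lambda\quad(b\ge\sigma_n),\tag{4.2}$$

$$\sum_{i\le n}\int_{\|u\|\le1}\|u\|V_i(u)\,du\le C\sigma_n.\tag{4.3}$$

For (4.1), fix $1/\theta<\gamma<1$. In (2.5), either $w_i<0$ or $e^{w_i}\le n/\ell(v_n)$. Hence $v_i-w_i\ge c\Lambda$ for $i\ge n^\gamma$, and these indices contribute at most $Cn/(b\Lambda^2)$. The others contribute at most $Cn^\gamma/b$.

For (4.2), use $c_ie^w\le V_i\le n^{1/2}\le b$, valid for $n/2\le i\le n$ and $0\le w\le\Lambda/2$. For (4.3), use $V_i\le c_i(1+w)^2e^w$ for $w\ge0$, together with $\|u\|=e^{-w/N}$.

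Let $J\ge1$ be a large constant. Fix $x$ with $|D(x)|\ge J/\Lambda$, and put

$$b=|D(x)|\sigma_n\Lambda\in[\sigma_n,n],\qquad T=\sum_{i\le n}Y_i\min\{V_i(x-X_i),b\}.$$

By (4.3), (2.4) and the Lipschitz condition, $ET=\mu_n(b)D(x)+O(\sigma_n)$. By (4.2), if $J$ is large enough, $ET$ has the sign of $D(x)$ and $|ET|\ge cb$. The densities are bounded, so (4.1) gives

$$P[T\ne nD_n(x)]\le C\sigma_n/b,\qquad \operatorname{Var}T\le C\int_0^br\tau_n(r)\,dr\le C\sigma_nb.$$

By Chebyshev's inequality, the decision at $x$ differs from the Bayes decision with probability at most $C/(|D(x)|\Lambda)$. Thus $|D(x)|$ times this probability is $O(1/\Lambda)$ uniformly in $x$, including the points with $|D(x)|<J/\Lambda$. Integration over the supports proves (ii). ∎

For larger gains, extremely small bandwidths are compatible with the order $n^{-1/(N+2)}$, the best order in the examples of [12].

THEOREM 4.2. *Suppose that $\sum1/p_n<\infty$, as is the case for $a_n=n^{-\alpha}$ with $0<\alpha<1$. Suppose also that $h_n/h_{n-1}\le2^{-n}$ for $n\ge2$. Then there is a kernel which gives AO-I$(\{n^{-1/(N+2)}\})$ and AO-II$(\{n^{-1/(N+2)}\})$ whenever both densities are Lipschitz and have bounded supports.*

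PROOF. Let $U_r$ be the uniform density on the ball of radius $r$ about $0$. Put $r_j=j^{-1/(N+2)}$ and

$$K=\sum_jp_j^{-1}U_{r_j/h_j}.$$

This function is integrable and radially non-increasing, and it is bounded because $r_j/h_j\ge1$. So it is a multiple of a kernel. We have

$$V_i=U_{r_i}+\sum_{j\ne i}(p_i/p_j)\,U_{r_jh_i/h_j}.$$

The terms with $j>i$ have radii at least $2^{i/2}$, so their sum is at most $Cp_i2^{-i/2}$. This bound is summable in $i$, since $\log Q_i=o(i)$. The terms with $j<i$ vanish outside the ball of radius $2^{-i}$ and have total integral at most $Cp_i$.

Let $S$ be a ball containing both supports. Remove from it the balls of radius $2^{-i}$ about $X_i$ for $i>\log_2n$, whose total volume is $O(1/n)$. On the rest of $S$, the function $Q_nD_n/n$ differs from

$$\widehat D_n(x)=n^{-1}\sum_{i\le n}Y_iU_{r_i}(x-X_i)$$

by at most $CQ_{\lceil\log_2n\rceil}/n=n^{-1+o(1)}$ in $L^1$. Since $D$ is bounded, (2.1) gives

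$$R(D_n)\le Z_n+n^{-1+o(1)},\qquad Z_n=\int_S|\widehat D_n-D|.$$

The bias of $\widehat D_n$ is at most $Cn^{-1}\sum_{i\le n}r_i\le Cr_n$. Its integrated variance is at most $C/(nr_n^N)=Cr_n^2$. Hence $EZ_n\le Cr_n$. Lemma 2.3 gives $P[Z_n>EZ_n+r_n]\le\exp(-nr_n^2/2)$, which is summable. Both assertions follow. ∎

EXAMPLES. For $a_n=1/n$, Corollary 3.3.1 gives the following table, in which the bandwidths become smaller from top to bottom.

| $h_n$ | Feasible |
|---|---|
| $n^{-t}$, $0<t<1/N$ | yes |
| $n^{-1/N}$ | no |
| $n^{-t}$, $t>1/N$ | yes |
| $e^{-n}$ | yes |
| $(\log(n+2))^{-n}$ | yes |
| $(n!)^{-\varepsilon}$, $\varepsilon>0$ | no |

Now let $a_n=\beta/(n+\beta-1)$ with $\beta>0$, so that $p_n$ is of order $n^{\beta-1}$. If $\beta<1$, then $n^\beta-m(n,M)^\beta$ lies between two fixed multiples of $M$ for large $n$. So $h_n=\exp(-n^\beta)$ is feasible, and $h_n=\exp(-\varepsilon n^\beta\log n)$ is not. If $\beta>1$, every sequence satisfying (H) and $nh_n^N\to0$ is feasible. The Wolverton–Wagner gain $\beta=1$ is therefore the largest in this family for which (S) is a restriction.
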